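# Exact reconstruction of the Lorenz-63 and Van der Pol systems from one invariant density by higher-order minimal energy

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant measure score matching reconstructs a drift from unlabeled samples by choosing, among all velocity fields that preserve the observed density, the one of least $L^2$ energy. That field has no periodic or chaotic orbits. We ask whether an energy of higher order returns the true drift.

For the Lorenz-63 system with the classical parameters and any level of isotropic noise, we prove that the true drift minimizes $\|\nabla^k\mathbf u\|_{L^2}$ on a bounded observation window if and only if $k\ge3$. It is then the only minimizer, and it can be recovered with Lipschitz stability from an approximate score. For the Van der Pol oscillator the threshold is $k\ge4$.

The underlying result is that every linear partial differential equation with polynomial coefficients satisfied by either invariant density follows from its Fokker–Planck equation. The density on any open set therefore determines both the drift and the diffusion matrix among polynomial models of all degrees, up to the unit of time. We deduce that, in every dimension $d\ge2$, almost every dissipative polynomial drift of odd degree at least three is the only polynomial drift with its invariant density.

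## 1 Introduction

A point cloud sampled from a stochastic dynamical system without time labels records only the invariant measure. Yang et al. [2] and Botvinick-Greenhouse, Martin and Yang [3] proposed to infer the drift from this measure through the stationary Fokker–Planck (FP) equation. Chen, Das, Guo and Zhong [1] made the approach mesh-free by writing the equation in terms of the score. Since one scalar equation cannot determine an arbitrary vector field, they select the solution of least $L^2$ energy. For Lorenz-63 they reconstruct one or two components and treat the rest as known. They leave open whether the difficulty of reconstructing all three is caused by non-uniqueness or by training.

This raises a question about the selection principle: *is there an energy whose minimizer is the full Lorenz field, and how many derivatives must it contain?* A positive answer requires the density to encode the direction and speed of a motion that was never observed.

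Existing uniqueness theorems do not decide this. Gradient drifts are determined by their densities; see [4] for a study of this inverse problem. Dettling et al. [5] treat linear drifts with a known dependency graph. Schwank and Drton allow nonlinear drifts with a known acyclic graph [6]. They also allow a known graph without two-cycles, under convexity conditions on the density [7]. The Lorenz and Van der Pol systems both contain two-cycles. Other results use several measures instead of one [8]. For polynomial drifts, Lee and Trutnau [9] construct perturbations that preserve explicit densities, and give examples whose density is not the exponential of a polynomial.

In this paper we find the exact order of energy needed for both systems. The main step is to determine all linear differential equations with polynomial coefficients that their invariant densities satisfy. The resulting uniqueness theorem concerns polynomial models, and so complements the nonparametric results of [6, 7]. It needs no graph, convexity, degree bound or prior knowledge of the diffusion matrix.

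The algebraic part of the proof follows an idea of Bernstein and Lunts [11]. After the first examples of Stafford [10], they used Gabber's involutivity theorem [12] to show that suitable generic operators generate maximal left ideals in the Weyl algebra. Our operators are specific and have degenerate symbols, so their theorem does not apply. We instead use positivity of the density to work in a particular region of its tail. The link between non-integrability of a weak-noise Hamiltonian and the complexity of a stationary density goes back to Graham and Tél [13].

Section 2 fixes the setting and Section 3 states the results. Section 4 applies them to the examples of [1], and Section 5 concludes. The proofs are in Appendix A.

## 2 Background

### 2.1 Invariant densities and the score-based constraint

Consider
$$d\mathbf X_t=\mathbf v(\mathbf X_t)\,dt+\sqrt{2D}\,d\mathbf B_t \tag{2.1}$$
on $\mathbb R^d$, where $\mathbf v$ is polynomial and $D>0$. Its generator and FP operator are
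$$\mathcal Lf=D\Delta f+\mathbf v\cdot\nabla f,\qquad \mathcal Ff=D\Delta f-\nabla\cdot(f\mathbf v).$$
An invariant probability measure has a positive density $\rho$ with $\mathcal F\rho=0$. By elliptic regularity, $\rho$ is real analytic.

Let $\mathbf s=\nabla\log\rho$ be the score. A field $\mathbf u$ satisfies the stationary FP equation with density $\rho$ exactly when
$$\mathcal N(\mathbf s,\mathbf u):=\mathbf s\cdot\mathbf u+\nabla\cdot\mathbf u-D\big(|\mathbf s|^2+\nabla\cdot\mathbf s\big)=0. \tag{2.2}$$
Equivalently, $\nabla\cdot(\rho(\mathbf u-\mathbf v))=0$.

As in the simulations of [1], the process runs on the whole space. The score is observed on a bounded connected Lipschitz domain $\Omega$, and no boundary data are given.

### 2.2 The two systems

We study the Lorenz-63 system
$$\mathbf v=\big(c_1(y-x),\ x(c_2-z)-y,\ xy-c_3z\big),\qquad c_1,c_3>0,\quad c_3\ne1,\quad c_2\in\mathbb R, \tag{L}$$
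and the Van der Pol oscillator
$$\mathbf v=\big(y,\ c(1-x^2)y-x\big),\qquad 0<cD<1. \tag{V}$$
Each has a unique invariant density by Lemma A.2. The restriction $cD<1$ is used only to obtain its existence.

## 3 Reconstruction by higher-order minimal energy

### 3.1 Problem formulation

For an integer $k\ge0$, let $\nabla^k\mathbf u$ be the tensor of all derivatives of order $k$. Consider
$$\underset{\mathbf u\in H^k(\Omega;\mathbb R^d)}{\text{minimize}}\ \ \|\nabla^k\mathbf u\|_{L^2(\Omega)}^2\qquad\text{subject to}\qquad\mathcal N(\mathbf s,\mathbf u)=0\ \text{ in }\Omega. \tag{3.1}$$
The constraint is understood in distributions. The problem of [1] is the case $k=0$.

For $k=0$, the minimizer is orthogonal to $\mathbf J/\rho$ for every compactly supported divergence-free field $\mathbf J$. It therefore equals $\rho\nabla\phi$ for some $\phi$, which is smooth by (2.2). This is the multiplier formula of [1] in another form. Since $\phi$ increases strictly along every nonconstant orbit, the minimizer has no recurrent motion in $\Omega$ other than equilibria.

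For large $k$, the true drift has zero energy. The issue is then whether another polynomial field preserves $\rho$.

### 3.2 The equations satisfied by the invariant density

**Theorem 3.1.** Let $\rho$ be the invariant density of (L) or (V), and let $P$ be a linear differential operator with polynomial coefficients. If $P\rho=0$ on a nonempty open set, then
$$P=Q\mathcal F$$
for some differential operator $Q$ with polynomial coefficients.

In particular, no nonzero first-order operator with rational coefficients annihilates $\rho$. Thus $\mathbf v$ is the only polynomial, rational or piecewise polynomial solution of (2.2). The theorem also identifies the noise.

**Corollary 3.1.** Let $\rho$ be as above. Let $\mathbf u$ be a polynomial field, and let $\Sigma$ be a polynomial symmetric matrix field that is positive semidefinite on $\mathbb R^d$. If
$$\sum_{i,j}\partial_i\partial_j(\Sigma_{ij}\rho)=\nabla\cdot(\rho\mathbf u)$$
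on a nonempty open set, then $(\mathbf u,\Sigma)=\alpha(\mathbf v,DI)$ for a constant $\alpha\ge0$.

The factor $\alpha$ changes the unit of time, which no invariant measure can detect.

### 3.3 Well-posedness and exact recovery

**Theorem 3.2.** Consider (L) or (V), and put $m=\deg\mathbf v$, so that $m=2$ or $m=3$ respectively.

1. If $k\le m$, then $\mathbf v$ is not a minimizer of (3.1).
2. If $k>m$, then $\mathbf v$ is the unique minimizer.
3. Let $k>m$ and $\mu>0$. For every $\tilde{\mathbf s}$ in a $W^{1,\infty}(\Omega)$-neighborhood of $\mathbf s$, the functional
$$\|\nabla^k\mathbf u\|_{L^2}^2+\mu\|\mathcal N(\tilde{\mathbf s},\mathbf u)\|_{L^2}^2$$
has a unique minimizer $\tilde{\mathbf v}\in H^k$. With $C$ independent of $\tilde{\mathbf s}$,
$$\|\tilde{\mathbf v}-\mathbf v\|_{H^k(\Omega)}\le C\|\tilde{\mathbf s}-\mathbf s\|_{W^{1,\infty}(\Omega)}.$$

**Remark 3.1.** The stability estimate in [1, Theorem 3.1] compares two minimal-energy fields. Part 3 bounds the distance to the drift that generated the data. It needs no sign condition on $|\mathbf s|^2+\nabla\cdot\mathbf s$, and the penalty $\mu$ can stay fixed.

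### 3.4 Generic drifts in higher dimensions

Let $m\ge3$ be odd. Denote by $\mathcal V_{d,m}$ the set of polynomial fields of degree $m$ on $\mathbb R^d$ whose top homogeneous part satisfies $\mathbf x\cdot\mathbf v_m(\mathbf x)<0$ for $\mathbf x\ne0$. This is an open convex set of coefficients, and each member has a unique invariant density.

**Theorem 3.3.** Fix $d\ge2$, an odd $m\ge3$, and $D>0$. For Lebesgue-almost every $\mathbf v\in\mathcal V_{d,m}$, the only polynomial field of any degree that satisfies (2.2) on a nonempty open set is $\mathbf v$. Parts 2 and 3 of Theorem 3.2 hold for these drifts.

### 3.5 Outline of the argument

Suppose that $\rho$ satisfies an equation $W\rho=0$ that does not follow from $\mathcal F\rho=0$. We rescale both equations far out in the tail, where $x^2$ is comparable to the size of the remaining coordinates. There $\mathcal F$ reduces to a Hamiltonian $H$. For (L), it is the Hamiltonian of an optimally controlled pendulum.

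The flow of $H$ has very few invariant algebraic varieties. Gabber's theorem then produces from $W$ and $\mathcal F$ a third equation, whose leading term acts on a suitable nonnegative test function as a nonzero constant. Moment estimates show that the other terms are negligible. This contradicts $\rho>0$.

## 4 Examples

**Example 4.1 (Van der Pol oscillator).** The values $c=0.5$ and $D=0.05$ used in [1] satisfy (V). Problem (3.1) returns the true field exactly when $k\ge4$. The window $\Omega$ need not meet the limit cycle.

**Example 4.2 (Lorenz-63).** The values $(c_1,c_2,c_3)=(10,28,8/3)$ and $D=10$ used in [1] satisfy (L). Among smooth fields, the familiar non-uniqueness appears as soon as two components are free: one may add $\rho^{-1}(\partial_y\psi,-\partial_x\psi,0)$ for any smooth $\psi$. Even exact minimization of the $L^2$ energy selects a wrong field. With $k=3$, all three components are recovered.

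**Example 4.3 (Exceptional systems).** The condition $c_3\ne1$ cannot simply be dropped. For $c_3=1$ and $c_2=-c_1^2$, the Lorenz density is proportional to
$$\exp\!\big(-(c_1x^2+y^2+z^2)/2D\big),$$
and the rotation $(0,-z,y)$ preserves it. Similarly, "almost every" is needed in Theorem 3.3. For $\mathbf v=-\nabla\Phi$, one may add $J\nabla\Phi$ with any constant antisymmetric matrix $J$.

## 5 Conclusion

For the Lorenz-63 and Van der Pol systems, one invariant density determines the dynamics among all polynomial diffusion models, up to the unit of time. Minimal energy recovers the drift precisely when the order of the energy exceeds the degree of the drift.

The stability constant is obtained by compactness, and we have no bound on its size. We also do not settle the remaining Lorenz systems with $c_3=1$, or the active swimmer and Lorenz-96 examples of [1].

## Appendix A. Proofs

Section A.1 collects the tools. Sections A.2 and A.3 contain the analytic and geometric lemmas, which Section A.4 combines to prove Theorem 3.1. The other two theorems are proved in Sections A.5 and A.6.

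### A.1 Preliminaries

Write $\langle x\rangle=(1+|x|^2)^{1/2}$. We use two standard facts about (2.1).

**(D1)** Suppose that a smooth $V\ge0$ tends to infinity and satisfies $\mathcal LV\le-1$ outside a compact set. Then the process does not explode and has a unique invariant probability measure [14]. Every finite measure $\nu$ with $\int\mathcal L\phi\,d\nu=0$ for all $\phi\in C_c^\infty$ is a multiple of it [15].

**(D2)** For such a process, let $V\ge0$ be any smooth function with $\mathcal LV\le g-f$, where $f\ge0$ and $g$ is bounded. Then $\int f\rho\le\int g\rho$.

To see (D2), add $\sup g-g$ to both $f$ and $g$, so that $g$ is constant. Itô's formula gives
$$\frac1T\int_0^T\mathbb E_{\mathbf x}\big[f(\mathbf X_t)\wedge M\big]\,dt\le\min\{M,\ g+V(\mathbf x)/T\}.$$
Integrate against $\rho$, and let $T\to\infty$ and then $M\to\infty$.

For the algebra, fix $N\ge1$ and a finite list $\gamma$ of parameters. Let $\mathcal R$ be the $\mathbb C[t,\gamma]$-algebra generated by coordinates $X_1,\dots,X_d$, the inverses of some of them, and the operators $t^N\partial_{X_i}$. The *symbol* of an element is its class modulo $t$. For each value of $\gamma$, it is a regular function on a complex phase space of dimension $2d$. The symbol of $t^{-N}[P,Q]$ is the Poisson bracket of the symbols of $P$ and $Q$.

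An irreducible subvariety of phase space is *involutive* if its ideal is closed under the bracket. Equivalently, its tangent spaces at smooth points are coisotropic. Such a variety has dimension at least $d$. It is invariant under the Hamiltonian flow of every function that vanishes on it.

We need the following observation about families.

**(G)** Let $\mathcal Z$ be an algebraic subset of the product of a parameter space and phase space, whose radical ideal is closed under the bracket. Then a Zariski-dense set of points of $\mathcal Z$ lie on involutive components of its fibers over the parameter space.

Indeed, take a smooth point near which the projection to the parameters has constant rank. Near that point the fiber is smooth, and its tangent spaces are cut out by the fiberwise differentials of the ideal. They are therefore coisotropic.

**Theorem A.1 (Gabber [12, Theorem II]).** Let $A$ be a $\mathbb Q$-algebra with a central element $\epsilon$ such that $\epsilon^2=0$ and $A/\epsilon A$ is commutative and Noetherian. Let $\mathcal M$ be a finitely generated $A$-module. Suppose that $\ker\epsilon=\operatorname{im}\epsilon$ on both $A$ and $\mathcal M$. Then the radical of the annihilator of $\mathcal M/\epsilon\mathcal M$ in $A/\epsilon A$ is closed under the bracket defined by $[a,b]=\epsilon\{a,b\}$.

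**Lemma A.1.** Let $P_1,P_2\in\mathcal R$ have symbols $H,w$. Suppose that, for every value of $\gamma$, the symbol of $q\in\mathcal R$ vanishes on all involutive subvarieties of $\{H=w=0\}$. Then
$$A_1P_1+A_2P_2=t^l(q^M+tQ) \tag{A.1}$$
for some $A_1,A_2,Q\in\mathcal R$ and integers $l\ge0$, $M\ge1$.

*Proof.* Let $I$ be the left ideal of all $P$ such that $t^lP\in\mathcal RP_1+\mathcal RP_2$ for some $l$. Neither $\mathcal R$ nor $\mathcal R/I$ has $t$-torsion, and $\mathcal R/t^N\mathcal R$ is commutative and finitely generated. Theorem A.1 therefore applies with
$$A=\mathcal R/t^{2N}\mathcal R,\qquad\epsilon=t^N,\qquad\mathcal M=\mathcal R/(I+t^{2N}\mathcal R).$$
It shows that the radical of the ideal of symbols of $I$ is closed under the bracket. The zero set of this ideal lies in $\{H=w=0\}$, so the symbol of $q$ vanishes on it by (G). The Nullstellensatz gives an element $q^M+tQ$ of $I$. ∎

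### A.2 Existence and tail estimates for the forward problem

Put $R=(y^2+z^2)^{1/2}$ and $p=3$ for (L). Put $R=y$ and $p=4$ for (V).

**Lemma A.2.** Both systems have a function $V$ as in (D1) with $\mathbf x\cdot\nabla V\ge0$ outside a compact set. Moreover, for some $\beta,C>0$,
$$\int e^{\beta R^2}\rho<\infty,\qquad\rho\ge C^{-1}e^{-CR^2}\quad\text{for }|x|\le1. \tag{A.2}$$

*Proof.* For (L), take $V=x^2+y^2+(z-c_1-c_2)^2$. Then
$$\tfrac12\mathcal LV=3D-c_1x^2-y^2-c_3z(z-c_1-c_2),\qquad|\nabla V|^2=4V.$$
Hence $\mathcal Le^{\beta V}\le C-e^{\beta V}$ for small $\beta$, and (D2) gives the integral bound.

For (V), put $b=c(x^2-1)$ and choose $\varepsilon>0$ with $D(c+2\varepsilon)<1$. Choose $g\in C_c^\infty(\mathbb R)$ with $g'\le c(x^2/2-2)$. For instance, $g$ may decrease steeply near the origin and return slowly to zero on both sides. By modifying $\varepsilon g$ far from the origin, we obtain a smooth $h$ with $h'\le\varepsilon c(x^2/2-2)$ and $h=1/x$ for large $|x|$. Set
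$$V=A(x)+h(x)y+\tfrac\varepsilon2y^2,\qquad A'=bh+\varepsilon x-Dh''.$$
Then
$$\mathcal LV=(h'-\varepsilon b)y^2-xh+D(A''+\varepsilon).$$
The coefficient of $y^2$ is at most $-\varepsilon c$. The remaining terms tend to $-1+D(c+2\varepsilon)<0$ as $|x|\to\infty$. Both $V$ and $\mathbf x\cdot\nabla V$ tend to infinity. After scaling and adding a constant, $V$ has the required properties.

Next let $Y=y+g(x)$. We have
$$\mathcal LY=-(b-g')Y+O(\langle x\rangle),\qquad b-g'\ge c(1+x^2/2).$$
Thus $Y\mathcal LY\le C-cY^2/2$. Since $\nabla Y$ is bounded, $\mathcal Le^{\beta Y^2}\le C-e^{\beta Y^2}$ for small $\beta$. Now (D2) gives the integral bound, with a smaller $\beta$.

For both systems, $|\mathbf v|\le C(1+|R|)$ on $|x|\le2$. Harnack's inequality [16, Theorem 8.20] therefore has a uniform constant on balls in this slab of radius $O((1+|R|)^{-1})$. A chain of $O(1+R^2)$ such balls starting at the origin gives the lower bound. ∎

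Let $G(x)=e^{-\langle x\rangle^p}$ and $d\mu_n=Ge^{nR}\rho\,d\mathbf x$.

**Lemma A.3.** There are integers $R_n$ comparable to $n$ with the following property. Put
$$\lambda=\sqrt{R_n},\qquad\Lambda_n(K)=\{|R-R_n|\le K\},\qquad m_n=\mu_n(\Lambda_n(1)).$$
For all integers $j\ge0$ and $K\ge1$, and all large $n$,
$$\int_{\Lambda_n(K)}\langle x\rangle^j\,d\mu_n\le C_{j,K}\,\lambda^jm_n. \tag{A.3}$$

*Proof.* By (A.2), for integers $i\ge2$,
$$C^{-1}e^{n(i-1)-C(i+1)^2}\le\mu_n(|R-i|\le1)\le Ce^{n(i+1)-\beta(i-1)^2}.$$
Let $R_n$ be a value of $i$ that maximizes the middle expression. The maximum is at least $e^{n^2/C'}$ for large $n$, so the upper bound forces $R_n$ to be comparable to $n$. Maximality gives (A.3) for $j=0$.

On functions of $(x,R)$ we have $\mathcal L=D(\partial_x^2+\partial_R^2)+b_1\partial_x+b_2\partial_R$. For both systems, on $\Lambda_n(K+1)$,
$$|b_1|\le C(\lambda^2+\langle x\rangle),\qquad|b_2|\le C(\lambda^2\langle x\rangle^{2p-6}+\langle x\rangle).$$
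Let $\chi(R)$ be the square of a fixed smooth cutoff in $R-R_n$, equal to one on $\Lambda_n(K)$ and supported in $\Lambda_n(K+1)$. Put $\psi=j\log\langle x\rangle-\langle x\rangle^p$ and $f=e^{\psi+nR}\chi$. Then
$$e^{-\psi-nR}\mathcal Lf=\chi\big(D\psi'^2+D\psi''+b_1\psi'+Dn^2+nb_2\big)+(2Dn+b_2)\chi'+D\chi''.$$
We have
$$\psi'^2+\psi''\ge8\langle x\rangle^{2p-2}-C,\quad|\psi'|\le C\langle x\rangle^{p-1},\quad|\chi'|\le C\sqrt\chi,\quad n\le C\lambda^2.$$
Young's inequality therefore gives
$$e^{-\psi-nR}\mathcal Lf\ge D\chi\langle x\rangle^{2p-2}-C\lambda^{2p-2}\mathbf 1_{\Lambda_n(K+1)}.$$
Since $f$ is a Schwartz function, $\int\rho\,\mathcal Lf=0$. Hence
$$\int_{\Lambda_n(K)}\langle x\rangle^{j+2p-2}d\mu_n\le C\lambda^{2p-2}\int_{\Lambda_n(K+1)}\langle x\rangle^jd\mu_n.$$
Induction proves (A.3) when $j$ is a multiple of $2p-2$. Hölder's inequality gives the other values. ∎

From now on we pass to a subsequence along which $n/R_n\to\kappa_\infty>0$.

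### A.3 Geometry of the limiting Hamiltonians

For (V), the canonical pairs are $(X,\xi)$ and $(S,\omega)$, and the Hamiltonian will be
$$H=D\xi^2+cX^2S\omega. \tag{A.4}$$

**Lemma A.4.** Let $w\ne0$ be a polynomial of degree at most one in $\xi$ that is homogeneous when $X,S,\xi,\omega$ have weights $1,2,3,2$. Then $S\omega$ vanishes on every involutive subvariety $Z$ of $\{H=w=0\}$.

*Proof.* The polynomial $H$ is irreducible and does not divide $w$. Thus $Z$ is a two-dimensional component of $\{H=w=0\}$, and it is invariant under the weighted scaling.

Suppose that $S\omega$ does not vanish identically on $Z$. By scaling, it is then nonconstant on $Z$. The function $X$ does not vanish identically either. Otherwise $\xi$ would vanish too, whereas $\{\xi,X\}=1$.

Follow the Hamiltonian orbit through a point of $Z$ with $XS\omega\ne0$. The function $S\omega$ is conserved, so the orbit lies on an algebraic curve. The equation $H=0$ gives $\dot X=2D\xi=\nu X$, where $\nu^2=-4DcS\omega$ is a nonzero constant. Since $\dot S=cX^2S$, we obtain $S=Ce^{cX^2/2\nu}$ with $C\ne0$. This curve is not algebraic, a contradiction. ∎

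For (L), the canonical pairs are $(X,\xi)$, $(\theta,\eta)$ and $(S,\omega)$. We use the algebraic coordinates $\zeta=e^{i\theta}\in\mathbb C^*$ and $\sigma\in\mathbb C^*$, where $S=\sigma^r$ for a fixed integer $r\ge1$. The Hamiltonian will be
$$H=D\xi^2-a\xi-X\eta+U, \tag{A.5}$$
where
$$a=c_1S\cos\theta,\qquad U=S^2\big(D\kappa^2-\kappa(\cos^2\theta+c_3\sin^2\theta)\big).$$
In the next three lemmas, $\kappa$ is any nonzero complex number. The Hamiltonian derivation $\delta$ is
$$\delta X=2D\xi-a,\qquad\delta\theta=-X,\qquad\delta S=0,$$
$$\delta\xi=\eta,\qquad\delta\eta=a_\theta\xi-U_\theta,\qquad S\,\delta\omega=a\xi-2U.$$
For fixed $\sigma$, let $E$ be the threefold $\{H=0\}$ in the variables $(X,\zeta,\xi,\eta)$. It is irreducible, because $H$ is linear in $\eta$ with coprime coefficients.

**Lemma A.5.** No irreducible algebraic surface in $E$ is invariant under $\delta$.

*Proof.* Suppose that there is such a surface, and work in its function field. If $X=0$, then $\xi=a/2D$ and $\eta=\delta\xi=0$, which leaves dimension at most one. Thus $X\ne0$, and $\zeta$ is nonconstant. If $X$ were algebraic over $\mathbb C(\zeta)$, so would be $\delta X$, $\xi$ and $\eta$. Hence $X,\zeta$ form a transcendence basis.

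Regard $\xi$ and $\eta$ as algebraic functions of $X$ and $\zeta$. The equation $\delta\xi=\eta$ reads $(2D\xi-a)\xi_X-X\xi_\theta=\eta$. Comparing it with the $X$-derivative of $H=0$ gives the first of the equations
$$\xi_\theta=\eta_X,\qquad X\eta=D\xi^2-a\xi+U. \tag{A.6}$$

Let $\mathbb K$ be an algebraic closure of $\mathbb C(\zeta)$. No element of $\mathbb K$ has a nonzero constant $\theta$-derivative, since $\log\zeta$ is not algebraic. We show that $\eta$ has no poles as an algebraic function of $X$ over $\mathbb K$. Both derivations act termwise on Puiseux expansions.

Consider a branch at a finite point $X_0\in\mathbb K$. If $\xi$ has a pole of order $\nu>0$, then $\eta_X$ has a pole of order at least $2\nu+1$. But $\xi_\theta$ has a pole of order at most $\nu+1$, which contradicts (A.6). So $\xi$ has no pole. All exponents in $\xi_\theta=\eta_X$ then exceed $-1$, so $\eta$ has no pole.

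Now suppose that $\eta$ has a pole on a branch at infinity. Then $\xi=fX^\nu+\cdots$ with $f\in\mathbb K^*$ and $\nu>1/2$, and
$$\xi_\theta=\eta_X=D(2\nu-1)f^2X^{2\nu-2}+\cdots.$$
There are three cases.

- If $\nu>2$, the right side has larger degree than $\xi$, which is impossible.
- If $\nu=2$, then $(1/f)_\theta=-3D$, which is impossible in $\mathbb K$.
- If $1/2<\nu<2$, then $f_\theta=0$. The coefficient of $X^{2\nu-2}$ in $\xi$ then has the nonzero constant derivative $D(2\nu-1)f^2$, which is again impossible.

Thus $\eta\in\mathbb K$, and $\xi_\theta=\eta_X=0$. Applying $\partial_\theta^3+\partial_\theta$ to the second equation in (A.6) gives
$$X(\eta_{\theta\theta\theta}+\eta_\theta)=U_{\theta\theta\theta}+U_\theta.$$
The right side is nonzero because $\kappa(c_3-1)\ne0$. Hence $X\in\mathbb K$, a contradiction. ∎

**Lemma A.6.** The equation $\delta g=a\xi-2U$ has no solution in a finite extension of $\mathbb C(E)$.

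*Proof.* Taking a normalized trace, we may assume that $g\in\mathbb C(E)$. The singular set of $E$ lies in the curve $X=\eta=2D\xi-a=0$, so the hypersurface $E$ is normal.

Suppose that $g$ has a pole along a surface, with local equation $f=0$ at a general point. Since $\delta g$ is regular, its highest possible pole must cancel, and so $f$ divides $\delta f$. The surface is then invariant, contrary to Lemma A.5. By normality, $g$ is regular on $E$.

Give $X,\xi,\eta,\zeta$ the weights $1,2,3,0$. The associated graded ring of $\mathbb C[E]$ is the coordinate ring of $\{D\xi^2=X\eta\}$. On it, $\delta$ induces a derivation $\delta_0$ of weight one, with $\delta_0\eta=0$. A homogeneous element of given weight is determined by its restriction to $\eta=1$. On that slice the functions are $\mathbb C[\xi,\zeta^{\pm1}]$, and
$$\delta_0\big(f(\xi)\zeta^j\big)=\big(f'-ijD\xi^2f\big)\zeta^j. \tag{A.7}$$
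It follows that the homogeneous elements of $\ker\delta_0$ are the scalar multiples of powers of $\eta$.

Subtract a polynomial $F(\eta)$ from $g$ so that the remainder $g_1$ is zero or has leading term outside $\ker\delta_0$. Then
$$\delta g_1=a\xi-2U-F'(\eta)(a_\theta\xi-U_\theta).$$
The leading term on the right is $\eta^l\xi\,b(\theta)$, where $b$ is a nonzero combination of $\zeta$ and $\zeta^{-1}$. So $g_1\ne0$, and this term lies in the image of $\delta_0$. Its restriction to $\eta=1$ has degree one in $\xi$. But for $j=\pm1$, every nonzero expression (A.7) has degree at least two. ∎

**Lemma A.7.** Let $w=\sum_\alpha\gamma_\alpha(\sigma)e_\alpha$. Here the $\gamma_\alpha$ are Laurent polynomials, and the $e_\alpha$ are distinct monomials in $X,\zeta^{\pm1},\xi,\eta,\omega$ of degree at most one in $\xi$. Then every $\gamma_\alpha$ vanishes on every involutive subvariety $Z$ of $\{H=w=0\}$.

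*Proof.* Suppose first that $Z$ is not invariant under translations in $\omega$. Then forgetting $\omega$ is generically finite on $Z$. Also $\sigma$ is nonconstant on $Z$, because the Hamiltonian flow of $S$ is translation in $\omega$.

Since $\dim Z\ge3$, a general slice $\sigma=\sigma_0$ has a component $Z_0$ of dimension at least two that maps generically finitely to $E$. The closure of its image is $\delta$-invariant, so it is all of $E$ by Lemma A.5. Then $S\omega\in\mathbb C(Z_0)$ contradicts Lemma A.6.

Thus $Z=Y\times\mathbb C_\omega$. Apply (G) to $Y$, with $\sigma$ as the parameter. A dense set of its points lie on involutive, $\delta$-invariant subvarieties of the threefolds $E$. These have dimension at least two, so they equal $E$ by Lemma A.5. Hence complete slices $\{H=0,\ \sigma=\sigma_0\}$ fill a dense subset of $Z$.

For each such slice, $H$ divides $w|_{\sigma=\sigma_0}$. Comparing degrees in $\xi$ gives $\gamma_\alpha(\sigma_0)=0$ for all $\alpha$. ∎

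### A.4 Uniqueness of the differential equation

For (L), write $y=R\cos\theta$ and $z=R\sin\theta$. We use the variables
$$X=\frac x\lambda,\quad S=\frac R{\lambda^2},\quad\hat\xi=\lambda^{-2}\partial_x,\quad\hat\eta=\lambda^{-3}\partial_\theta,\quad\hat\omega=\lambda^{-1}\big(\partial_R-\pi_n(R)\big). \tag{A.8}$$
Each canonical commutator equals $\lambda^{-3}$, whatever the function $\pi_n$. The next lemma chooses $\pi_n$ so that a given operator does not degenerate at $S=1$.

**Lemma A.8.** Let $W\ne0$ be a differential operator with polynomial coefficients, of order at most one in $\partial_x$. Along a subsequence, one can choose
$$\pi_n(R)=-\kappa_nR+\varpi(R),\qquad\pi_n(R_n)=-n,\qquad\kappa_n\to\kappa_\infty,$$
where $\kappa_n\in\mathbb C$ and $\varpi$ is a fixed linear combination of powers $R^{j/r}$, $0\le j<r$, with the following property. With $S=\sigma^r$, a nonzero scalar multiple of $W$ equals
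$$\sum_\alpha\gamma_{\alpha,n}(\sigma)\,\hat e_\alpha.$$
The $\hat e_\alpha$ form a fixed finite set of distinct ordered monomials in $X,\zeta^{\pm1},\hat\xi,\hat\eta,\hat\omega$, of degree at most one in $\hat\xi$. The $\gamma_{\alpha,n}$ are Laurent polynomials with bounded degrees and bounded coefficients, and $\gamma_{\alpha_0,n}(1)=1$ for a fixed index $\alpha_0$.

*Proof.* Write $W$ as a sum of distinct monomials in $x,\zeta^{\pm1},\partial_x,\partial_\theta$, each multiplied by a nonzero radial operator $F(R,\partial_R)$. The coefficients of $F$ are Laurent polynomials in $R$, written on the left.

The roots $\pi(R)$ of the finitely many polynomials $F(R,\cdot)$ have convergent Puiseux expansions at infinity, with a common denominator $r$. Let $\tilde\pi$ be the part of $\pi$ with nonnegative exponents, so that $\pi-\tilde\pi\to0$.

Among all the $\tilde\pi$ and the function $-\kappa_\infty R$, let $\pi_*$ be one whose value at $R_n$ is closest to $-n$. Along a subsequence, this choice does not depend on $n$. Then $d_n:=\pi_*(R_n)+n=o(R_n)$, which forces $\pi_*=-\kappa_\infty R+\varpi$ with $\varpi$ as stated. Set
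$$\pi_n(R)=\pi_*(R)-d_nR/R_n.$$

Fix a root $\pi$ and put $d_n'=|\tilde\pi(R_n)+n|$. Minimality gives $|d_n|\le d_n'$, and hence $|(\pi_*-\tilde\pi)(R_n)|\le2d_n'$. Since $\pi_*-\tilde\pi$ is a fixed finite sum of powers,
$$|\pi_n(R)-\pi(R)|\le Cd_n'+o(1)\qquad\text{on }[R_n,2R_n].$$
At $R=R_n$, the left side equals $d_n'+o(1)$.

On polynomials in $\omega$ of bounded degree, coefficient norms are multiplicative up to constants. Factoring $g_n(R,\omega)=F(R,\pi_n(R)+\lambda\omega)$ into linear factors therefore gives
$$\sup_{R_n\le R\le2R_n}\|g_n(R,\cdot)\|\le C\|g_n(R_n,\cdot)\|. \tag{A.9}$$

We must also account for operator ordering. As formal series in $s$,
$$e^{s\partial_R}=\exp\Big(\int_R^{R+s}\pi_n\Big)\,e^{s\lambda\hat\omega}.$$
So, with the powers of $\hat\omega$ on the right, $F(R,\partial_R)$ has the coefficients of
$$g_n+\sum_{j\ge2}\lambda^{-j}b_j\,\partial_\omega^jg_n.$$
The $b_j$ are polynomials in $\pi_n',\pi_n'',\dots$, and are bounded on $[R_n,2R_n]$. Thus (A.9) also holds for these coefficients.

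Rescaling the remaining monomials only multiplies each of them by a power of $\lambda$. Divide $W$ by the coefficient value at $S=1$ of largest modulus, and pass to a subsequence on which its index is fixed. All coefficient functions are now bounded on $1\le S\le2$. They lie in a fixed finite-dimensional space of Laurent polynomials in $\sigma$, which proves the lemma. ∎

**Proof of Theorem 3.1.** By analyticity, $P\rho=0$ everywhere. The coefficient of $\partial_x^2$ in $\mathcal F$ is a nonzero constant. Division therefore gives $P=Q_0\mathcal F+W$, where $W$ has order at most one in $\partial_x$ and $W\rho=0$. Suppose that $W\ne0$.

*Step 1: the identity (A.1) for (V).* Use
$$X=x/\lambda,\qquad S=y/\lambda^2,\qquad\hat\xi=\lambda^{-3}\partial_x,\qquad\hat\omega=\lambda^{-2}\partial_y,$$
with $t=\lambda^{-1}$ and $N=4$. Then $P_1=\lambda^{-6}\mathcal F$ is an element of $\mathcal R$ with symbol (A.4). A suitable power of $\lambda$ times $W$ is an element $P_2$ with nonzero weighted-homogeneous symbol. Lemmas A.4 and A.1 give (A.1) with $q=S\hat\omega$.

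*Step 2: the identity (A.1) for (L).* In cylindrical coordinates,
$$\begin{aligned}\mathcal F={}&D\big(\partial_x^2+\partial_R^2+R^{-1}\partial_R+R^{-2}\partial_\theta^2\big)-c_1(R\cos\theta-x)\partial_x\\&+\big(R(\cos^2\theta+c_3\sin^2\theta)-c_2x\cos\theta\big)\partial_R\\&-\big(x+(1-c_3)\sin\theta\cos\theta-c_2xR^{-1}\sin\theta\big)\partial_\theta+c_1+1+c_3.\end{aligned}$$
Use (A.8) and Lemma A.8, with $t=\lambda^{-1/r}$ and $N=3r$. The algebra $\mathcal R$ has coordinates $X,\zeta^{\pm1},\sigma^{\pm1}$. Its parameters are $\kappa$ and the coefficients of the Laurent polynomials $\gamma_\alpha$. For each $n$, formula (A.8) represents $\mathcal R$ by differential operators on $\{R>0\}$, with $\kappa=\kappa_n$ and $\gamma_\alpha=\gamma_{\alpha,n}$.

The operator $\lambda^{-2}\partial_R$ represents a fixed element of $-\kappa S+t\mathcal R$. Hence $\lambda^{-4}\mathcal F$ represents a fixed element $P_1$ with symbol (A.5). Put
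$$P_2=\sum_\alpha\gamma_\alpha(\sigma)\hat e_\alpha,\qquad q=\kappa\,\gamma_{\alpha_0}(\sigma).$$
The hypothesis of Lemma A.1 holds by Lemma A.7 when $\kappa\ne0$, and trivially when $\kappa=0$. So (A.1) holds.

*Step 3: testing.* For both systems, $P_1$ and $P_2$ annihilate $\rho$. Thus, for every $n$ in the subsequence,
$$(q^M+tQ)\rho=0.$$
Here $Q$ is a fixed element of $\mathcal R$, evaluated at bounded parameter values, and $t\to0$.

Fix a smooth cutoff $0\le\chi\le1$ equal to one on $[-1,1]$ and supported in $[-2,2]$. Put
$$f_n=G(x)e^{nR}\chi(R-R_n).$$
Since $f_n$ decays rapidly and $\rho$ is integrable, we may move all derivatives onto $f_n$. We write $Q^{\mathsf T}$ for the transpose of $Q$ with respect to Lebesgue measure.

Each factor $\hat\xi=\lambda^{1-p}\partial_x$ contributes at most a power of $1+\langle x\rangle/\lambda$. Each factor $\hat\eta$ acts only on coefficients. Each factor $\hat\omega$ contributes a bounded amount. For (V), this holds because $n/\lambda^2$ is bounded. For (L), it follows from
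$$\hat\omega^{\mathsf T}(e^{nR}\phi)=-\lambda^{-1}e^{nR}\big(\partial_R\phi+(n+\pi_n+R^{-1})\phi\big),$$
because $n+\pi_n$ and its derivatives are bounded on $\Lambda_n(2)$. Consequently, for some $j$,
$$|Q^{\mathsf T}f_n|\le C\big(1+\langle x\rangle/\lambda\big)^jGe^{nR}\mathbf 1_{\Lambda_n(2)}.$$
Lemma A.3 now gives $\big|\int f_n\,Q\rho\big|\le Cm_n$.

On $\Lambda_n(2)$ we have $S\to1$ uniformly. Therefore
$$(q^M)^{\mathsf T}f_n=\big((\pm\kappa_\infty)^M\chi(R-R_n)+o(1)\mathbf 1_{\Lambda_n(2)}\big)Ge^{nR},$$
with the plus sign for (L) and the minus sign for (V). Using Lemma A.3 again, we obtain
$$0=(\pm\kappa_\infty)^M\int f_n\rho+o(m_n).$$
This contradicts $\int f_n\rho\ge m_n$ and $\kappa_\infty>0$. Hence $W=0$. ∎

**Proof of Corollary 3.1.** By Theorem 3.1 and comparison of orders, the FP operator of $(\mathbf u,\Sigma)$ equals $q\mathcal F$ for a polynomial $q$. Its second-order part gives $\Sigma=qDI$, so $q\ge0$. Its transpose annihilates constants, so $\mathcal Lq=0$. Thus
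$$\mathcal L(1-e^{-q})=-D|\nabla q|^2e^{-q}.$$
By (D2), $\int|\nabla q|^2e^{-q}\rho=0$. Hence $q$ is constant. ∎

### A.5 Well-posedness of the constrained optimization

**Proof of Theorem 3.2.** *Part 1.* Suppose that $\mathbf v$ is a minimizer. Then
$$\int_\Omega\nabla^k\mathbf v:\nabla^k\mathbf w=0 \tag{A.10}$$
for every smooth $\mathbf w$ with $\nabla\cdot(\rho\mathbf w)=0$.

For $k=0$, take $\mathbf w=\rho^{-1}(\mathbf e_1\partial_y\psi-\mathbf e_2\partial_x\psi)$ with $\psi\in C_c^\infty(\Omega)$. This gives $\partial_y(v_1/\rho)=\partial_x(v_2/\rho)$. After multiplication by $\rho^2$, it is a nontrivial first-order linear equation for $\rho$ with polynomial coefficients. Theorem 3.1 excludes it.

For $k\ge1$, take orthonormal vectors $\mathbf a,\mathbf b$ and
$$\mathbf w=\rho^{-1}(\mathbf b\,\partial_{\mathbf a}-\mathbf a\,\partial_{\mathbf b})\big(\rho e^{\tau\mathbf a\cdot\mathbf x}\big).$$
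As $\tau\to\infty$, the integrand in (A.10) is
$$\tau^{k+1}e^{\tau\mathbf a\cdot\mathbf x}\big(\mathbf b\cdot\partial_{\mathbf a}^k\mathbf v+O(1/\tau)\big).$$
The support function of $\overline\Omega$ is differentiable almost everywhere. So for almost every $\mathbf a$, the function $\mathbf a\cdot\mathbf x$ has a unique maximum point $\mathbf x(\mathbf a)$ on $\overline\Omega$. The normalized weight $e^{\tau\mathbf a\cdot\mathbf x}$ concentrates there. It follows that $\partial_{\mathbf a}^k\mathbf v(\mathbf x(\mathbf a))$ is parallel to $\mathbf a$ for almost every $\mathbf a$. We exclude this in each case.

- Let $k=1$. Letting $\mathbf a\to\mathbf e_2$ gives $\partial_yv_1=0$ at some point. But $\partial_yv_1$ is a nonzero constant.
- Let $k=m$. Then $\partial_{\mathbf a}^k\mathbf v$ equals $2(0,-a_1a_3,a_1a_2)$ for (L) and $(0,-6ca_1^2a_2)$ for (V). Neither is parallel to a general $\mathbf a$.
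- Let $k=2$ for (V). The condition is $a_1y+2a_2x=0$ at $\mathbf x(\mathbf a)$. For $\mathbf a=\pm(\sqrt2,1)/\sqrt3$, this expression equals $\sqrt2\,\mathbf a\cdot\mathbf x$. Passing to these two limits shows that $\sqrt2x+y$ has maximum and minimum zero on $\overline\Omega$. This is impossible, since $\Omega$ is open.

*Part 2.* The field $\mathbf v$ is feasible and has zero energy. Any other minimizer is therefore a polynomial solution of (2.2), and equals $\mathbf v$ by Theorem 3.1.

*Part 3.* We claim that
$$\|\mathbf w\|_{H^k}\le C\big(\|\nabla^k\mathbf w\|_{L^2}+\|\mathbf s\cdot\mathbf w+\nabla\cdot\mathbf w\|_{L^2}\big). \tag{A.11}$$
Otherwise the two norms on the right tend to zero along a sequence of unit vectors in $H^k$. By Rellich's theorem a subsequence converges in $H^{k-1}$, and hence in $H^k$. Its limit is a nonzero polynomial field with $\nabla\cdot(\rho\mathbf w)=0$, contrary to Part 2.

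Put $\varepsilon=\|\tilde{\mathbf s}-\mathbf s\|_{W^{1,\infty}}$. For small $\varepsilon$, (A.11) holds with $\tilde{\mathbf s}$ and $2C$ in place of $\mathbf s$ and $C$. The penalized functional is then coercive and strictly convex, so it has a unique minimizer $\tilde{\mathbf v}$.

Its value at $\mathbf v$ is $\mu\|\mathcal N(\tilde{\mathbf s},\mathbf v)\|_{L^2}^2=O(\varepsilon^2)$. Hence $\nabla^k\tilde{\mathbf v}$ and $\mathcal N(\tilde{\mathbf s},\tilde{\mathbf v})$ are $O(\varepsilon)$ in $L^2$. Applying the perturbed form of (A.11) to $\tilde{\mathbf v}-\mathbf v$ proves the estimate. ∎

Parts 2 and 3 used only the uniqueness of $\mathbf v$ among polynomial solutions of (2.2).

### A.6 Generic polynomial drifts

Write $\rho_{\mathbf v}$ for the invariant density of $\mathbf v\in\mathcal V_{d,m}$. The next lemma is an application of standard spectral perturbation theory.

**Lemma A.9.** For bounded measurable $g$, the function $\mathbf v\mapsto\int g\rho_{\mathbf v}$ is real analytic on $\mathcal V_{d,m}$.

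*Proof.* Fix $\mathbf v$ and put $V=\exp(\beta\langle\mathbf x\rangle^{m+1})$. For small $\beta$, there is $\beta'>0$ with
$$\mathcal LV\le\big(C-\beta'\langle\mathbf x\rangle^{2m}\big)V.$$
Let $\mathbf b$ be a complex polynomial field of degree at most $m$ with small coefficients. Define
$$Z_t=\exp\Big(\frac1{\sqrt{2D}}\int_0^t\mathbf b(\mathbf X_s)\cdot d\mathbf B_s-\frac1{4D}\int_0^t(\mathbf b\cdot\mathbf b)(\mathbf X_s)\,ds\Big),\qquad T_{\mathbf b}g(\mathbf x)=\mathbb E_{\mathbf x}[Z_1g(\mathbf X_1)].$$
Smallness of $\mathbf b$ gives
$$\mathcal LV+\operatorname{Re}\mathbf b\cdot\nabla V+\frac{|\operatorname{Im}\mathbf b|^2}{4D}V\le CV.$$
So $e^{-Ct}|Z_t|V(\mathbf X_t)$ is a supermartingale. The operators $T_{\mathbf b}$ are therefore uniformly bounded for the norm $\sup|g|/V$. Each $T_{\mathbf b}g(\mathbf x)$ is holomorphic in $\mathbf b$, and Cauchy's estimates make $T_{\mathbf b}$ holomorphic in operator norm.

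The operator $T_0$ has a positive continuous transition density and satisfies $T_0V\le V/2+C$. By Harris' theorem [17], its powers converge geometrically in operator norm to the projection $g\mapsto\int g\rho_{\mathbf v}$. For small $\mathbf b$, the operator $T_{\mathbf b}$ thus has a simple dominant eigenvalue, whose spectral projection is holomorphic in $\mathbf b$ [18, Chapter VII].

For real $\mathbf b$, Girsanov's theorem identifies $T_{\mathbf b}$ with the time-one transition operator of $\mathbf v+\mathbf b$. The projection is then $g\mapsto\int g\rho_{\mathbf v+\mathbf b}$. ∎

**Proof of Theorem 3.3.** Split the $d$ coordinates into blocks of size two, with one block of size three if $d$ is odd. Put an independent copy of (V) or (L) on each block, and let $\rho^0$ be the product density.

Suppose that $\nabla\cdot(\rho^0\mathbf w)=0$ for a polynomial field $\mathbf w$. Freezing all blocks but one gives a first-order equation with polynomial coefficients for the density of that block. By Theorem 3.1, the corresponding components of $\mathbf w$ vanish. Hence $\mathbf w=0$.

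Fix $n$, and let $\mathbf w_1,\dots,\mathbf w_M$ be a basis of the polynomial fields of degree at most $n$. The functions $\nabla\cdot(\rho^0\mathbf w_i)$ are linearly independent. So there are $\phi_1,\dots,\phi_M\in C_c^\infty$ such that
$$\Delta_n(\rho)=\det\Big(\int\mathbf w_i\cdot\nabla\phi_j\,\rho\Big)_{i,j}$$
is nonzero at $\rho=\rho^0$.

In each block, add $-\varepsilon|\mathbf x|^{m-1}\mathbf x$ to the drift, where $\mathbf x$ denotes the coordinates of that block. The resulting field $\mathbf v^\varepsilon$ belongs to $\mathcal V_{d,m}$. By Lemma A.2, the perturbed generator of each block satisfies
$$\mathcal L^\varepsilon V\le-1+C\mathbf 1_K$$
for a compact set $K$ and a constant $C$ independent of $\varepsilon\in(0,1]$. By (D2), its invariant measure gives $K$ mass at least $1/C$.

Along a sequence $\varepsilon\to0$, these measures therefore converge vaguely to a nonzero finite solution of the unperturbed stationary equation. By (D1), the limit is a positive multiple of the invariant measure of the block. Thus $\rho_{\mathbf v^\varepsilon}$ converges vaguely to a positive multiple of $\rho^0$, and $\Delta_n(\rho_{\mathbf v^\varepsilon})\ne0$ for some $\varepsilon$.

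By Lemma A.9, $\mathbf v\mapsto\Delta_n(\rho_{\mathbf v})$ is a nonzero real-analytic function on the connected open set $\mathcal V_{d,m}$. Its zero set has measure zero. Outside the union of these zero sets over $n$, no nonzero polynomial field satisfies $\nabla\cdot(\rho_{\mathbf v}\mathbf w)=0$ on $\mathbb R^d$. By analyticity of $\rho_{\mathbf v}$, none does so on any nonempty open set. This proves uniqueness, and the arguments of Section A.5 give exact recovery and stability. ∎
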